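\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Sharp Error Bounds for Pseudo Skeleton Approximations\\ and the Critical Case of Mazur's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost in the Chebyshev norm when the best approximation of rank $r$ is replaced by a pseudo skeleton (CUR) approximation of the same rank. With $r$ rows and $r$ columns the optimal factor is exactly $2r+1$. For any larger numbers of rows and columns we determine it up to a factor of six. With $2r-1$ of each it is at most $1+2\sqrt{2r-1}$, where the previous bound was $4r$.

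A loss of order $\sqrt r$ remains however many rows and columns are used. We construct a kernel on the unit square which is H\"older continuous with exponent $1/2$ and is not a uniform limit of its pseudo skeleton approximations. This settles the critical case of Mazur's Problem 153 in the Scottish Book and leads to necessary and sufficient conditions for convergence. On $[0,1]^d\times[0,1]^d$ the critical smoothness is $d/2$, and all kernels of that smoothness can be approximated if and only if $d$ is even.
\end{abstract}

\section{Introduction}

The truncated singular value decomposition gives the best low rank approximation of a matrix in the spectral norm. When each individual element matters, the appropriate norm and the corresponding best error are
\[
\|M\|_C=\sup_{x,y}|M(x,y)|,\qquad a_r(M)=\inf_{\rank L\le r}\|M-L\|_C .
\]
Here $M$ is a bounded real function on a product $X\times Y$. We call it a \emph{kernel}, or a \emph{matrix} if $X$ and $Y$ are finite. A kernel has rank at most $r$ if it is a sum of $r$ products $f(x)g(y)$. We compare $a_r(M)$ with the error of approximations built from rows and columns of $M$.

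\begin{definition}[Pseudo skeleton approximation]
Let $x_1,\dots,x_p\in X$ and $y_1,\dots,y_q\in Y$, with repetitions allowed, and let $U\in\R^{q,p}$. Then
\[
\widehat M(x,y)=\sum_{j=1}^q\sum_{i=1}^p M(x,y_j)\,U_{ji}\,M(x_i,y)
\]
is a \emph{pseudo skeleton approximation} of $M$ with $p$ rows, $q$ columns and \emph{core} $U$. We write $A=[M(x_i,y_j)]$ for the intersection matrix. The infimum of $\|M-\widehat M\|_C$ over all pseudo skeleton approximations of all sizes is denoted by $\Delta(M)$.
\end{definition}

Thus $\Delta(M)$ is the distance from $M$ to the linear span of the products $M(\cdot,b)M(a,\cdot)$. If it is positive, no pseudo skeleton method converges uniformly to $M$.

De Hoog and Hegland~\cite{dHH} bound the error of the maximal volume approximation by a harmonic mean of singular values. Their aim is to obtain convergence when the singular values decay slowly, and they propose bounds in terms of best Chebyshev approximations as the next step. Two bounds of this kind are known for approximations of rank $r$.

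\begin{theorem}[Schneider~\cite{Sch}, Goreinov--Tyrtyshnikov~\cite{GT}]\label{thm:GT}
Let $M$ be a matrix of rank at least $r$. If $A$ is an $r\times r$ submatrix of maximal volume and $U=A^{-1}$, then $\|M-\widehat M\|_C\le(r+1)^2a_r(M)$.
\end{theorem}

\begin{theorem}[Osinsky--Zamarashkin~\cite{OZ}]\label{thm:OZ}
Let $M$ be a matrix of rank at least $r$. If the submatrix $A$ of order $2r-1$ maximises $\sigma_1(A)\cdots\sigma_r(A)$ and $U$ is the generalised inverse of its rank $r$ truncation, then $\|M-\widehat M\|_C\le4r\,a_r(M)$.
\end{theorem}

Ullrich~\cite{Ull} recently replaced $a_r$ in both theorems by the smaller Hilbert numbers and showed that the orders $r^2$ and $r$ are then optimal. For $a_r$ itself one can hope for the order $\sqrt r$. This is the order obtained when only columns are selected~\cite{KPUU,WY}. It can also be reached with existing tools if the rank is doubled. Indeed, apply \cite[Theorem~4]{dHH} to the $(p+1)\times(q+1)$ submatrices containing $A$, whose singular values satisfy $\sum_{k>r}\sigma_k^2\le(p+1)(q+1)a_r^2$. For $p=2r-1$ and $q=2p-1$, the inequality between the harmonic and the arithmetic mean bounds the error of the maximal volume approximation by $4\sqrt{2r-1}\,a_r$. For $p=q$ this argument is due to Osinsky, see \cite[Section~3]{Ull}. Diagonal matrices exhibit a loss of order $\sqrt r$ \cite[Proposition~9]{Ull}, but for them the loss disappears when more rows and columns are taken.

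The question of convergence is much older. In 1936 Mazur asked whether $\Delta(K)=0$ for every continuous kernel $K$ on $[0,1]^2$, and noted that one continuous partial derivative suffices \cite[Problem~153]{Scot}. Grothendieck~\cite{Gro} showed that the question is equivalent to the approximation problem for Banach spaces, and Enflo~\cite{Enf} answered it in the negative. It is classical that H\"older continuity with an exponent above $1/2$ suffices, while Davie's probabilistic construction gives counterexamples for all exponents below $1/2$, see \cite{Dav73,Dav75,LT}. That construction loses a logarithmic factor, and to our knowledge the exponent $1/2$ has remained undecided.

We answer both the quantitative and the qualitative question. Section~2 determines the optimal factor for matrices (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The gain over Theorems~\ref{thm:GT} and~\ref{thm:OZ} uses a different core, which is built from a best approximation. Section~3 removes the logarithm from Davie's construction. It shows that, for infinite matrices with decaying rows, the worst value of $\Delta$ is a harmonic mean up to absolute constants (Theorem~\ref{thm:harm}). Section~4 shows that $\liminf\sqrt r\,a_r=0$ is the exact decay condition for convergence, and it decides Mazur's problem in every H\"older class in every dimension (Theorems~\ref{thm:kernel} and~\ref{thm:mazur}).

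\section{The Finite Case}

For $p\ge r\ge1$ let
\[
\Lambda_p=\sqrt{\frac{pr}{p-r+1}} .
\]
Then $\Lambda_r=r$, $\Lambda_{2r-1}=\sqrt{2r-1}$ and $\Lambda_p\to\sqrt r$ as $p\to\infty$.

\begin{theorem}\label{thm:upper}
Let $p,q\ge r$. Every matrix $M$ has a pseudo skeleton approximation of rank at most $r$ with $p$ rows and $q$ columns such that
\[
\|M-\widehat M\|_C\le(1+\Lambda_p+\Lambda_q)\,a_r(M).
\]
For kernels the same holds up to an arbitrarily small additive term. In particular,
\begin{equation}\label{eq:Delta}
\Delta(M)\le(1+2\sqrt r)\,a_r(M).
\end{equation}
\end{theorem}

As in~\cite{GTZ}, we select the rows and columns from a low rank approximation and regularise the inverse of its submatrix. The regularisation is chosen so that the four resulting error terms combine into one orthogonal form.

\begin{proof}
Let $L$ have rank $k\le r$ and $\|M-L\|_C=\varepsilon=a_r(M)$. If $k=0$, take $U=0$. Otherwise write $L(x,y)=f(x)^Tg(y)$, where the values of $f$ and those of $g$ span $\R^k$.

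Choose $x_1,\dots,x_p$ so that the matrix $F$ with rows $f(x_i)^T$ maximises $\det(F^TF)$. We use a standard volume estimate~\cite{MO}. Appending a row $f(x)^T$ multiplies this determinant by $1+f(x)^T(F^TF)^{-1}f(x)$. By the Cauchy--Binet formula, $p+1-k$ times the new determinant is the sum of the $p+1$ determinants obtained by omitting one row. Each of these is at most $\det(F^TF)$. Hence, for all $x$,
\[
f(x)^T(F^TF)^{-1}f(x)\le\frac{k}{p+1-k}\le\frac{\Lambda_p^2}{p}.
\]
Choose $y_1,\dots,y_q$ and $G$ in the same way.

Let $FG^T=P\Sigma Q^T$ be a singular value decomposition with $\Sigma=\diag(\sigma_1,\dots,\sigma_k)$, and put
\[
U=Q\,\Sigma(\Sigma^2+\tau^2I)^{-1}P^T,\qquad \tau^2=\frac{pq\,\varepsilon^2}{\Lambda_p\Lambda_q}.
\]
This core has rank $k$. For $\varepsilon=0$ it reproduces $M$, so assume $\varepsilon>0$.

Write $F=PF_0$ and $G=QG_0$, so that $F_0G_0^T=\Sigma$. Fix $x,y$ and define
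\[
\xi=F_0^{-T}f(x),\quad \eta=G_0^{-T}g(y),\quad
a=Q^T\big[(M-L)(x,y_j)\big]_j,\quad b=P^T\big[(M-L)(x_i,y)\big]_i .
\]
Then $\|\xi\|_2^2\le\Lambda_p^2/p$, $\|\eta\|_2^2\le\Lambda_q^2/q$, $\|a\|_2^2\le q\varepsilon^2$ and $\|b\|_2^2\le p\varepsilon^2$. Moreover,
\[
L(x,y)=\xi^T\Sigma\eta,\qquad
\widehat M(x,y)=(\Sigma\xi+a)^T\Sigma(\Sigma^2+\tau^2I)^{-1}(\Sigma\eta+b).
\]
Subtraction gives
\[
(L-\widehat M)(x,y)=\sum_{i=1}^k\frac{\sigma_i}{\tau(\sigma_i^2+\tau^2)}
\begin{bmatrix}\tau\xi_i&a_i\end{bmatrix}
\begin{bmatrix}\tau&-\sigma_i\\-\sigma_i&-\tau\end{bmatrix}
\begin{bmatrix}\tau\eta_i\\ b_i\end{bmatrix}.
\]
The $2\times2$ matrix is $\sqrt{\sigma_i^2+\tau^2}$ times an orthogonal matrix. The Cauchy--Schwarz inequality therefore yields
\[
|(L-\widehat M)(x,y)|^2\le\frac1{\tau^2}
\Big(\frac{\tau^2\Lambda_p^2}{p}+q\varepsilon^2\Big)
\Big(\frac{\tau^2\Lambda_q^2}{q}+p\varepsilon^2\Big)
=(\Lambda_p+\Lambda_q)^2\varepsilon^2 .
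\]
Adding $\|M-L\|_C$ proves the bound for matrices.

For a kernel, take a nearly best $L$. The functions $f$ and $g$ are bounded, so nearly maximal determinants exist, and all the estimates hold with an arbitrarily small loss. Letting $p,q\to\infty$ gives~\eqref{eq:Delta}.
\end{proof}

The bound has the right order for all values of the parameters, even if the rank of the core is not restricted.

\begin{theorem}\label{thm:lower}
Let $p,q\ge r$. Suppose that every matrix $M$ has a pseudo skeleton approximation with $p$ rows, $q$ columns and error at most $\kappa\,a_r(M)$. Then
\begin{enumerate}
\item[(a)] $\kappa\ge2r+1$ if $p=q=r$;
\item[(b)] $\kappa\ge(1+\Lambda_p+\Lambda_q)/6$ in all cases;
\item[(c)] $\kappa\ge1+2\sqrt r\cdot r/(r+2)$ if $r=4,16,64,\dots$, whatever $p$ and $q$ are.
\end{enumerate}
\end{theorem}

The proof reduces the problem to norms of projections. Let $\|\cdot\|_\infty$ denote the largest absolute row sum. For a subspace $S\subset\R^m$ of dimension at most $p$, let $\lambda_p(S)$ be the smallest value of $\|\Pi\|_\infty$ over all projections $\Pi$ onto $S$ with at most $p$ nonzero columns.

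\begin{lemma}\label{lem:proj}
If $\kappa$ is as in Theorem~\ref{thm:lower}, then $\kappa\ge1+\lambda_p(S)+\lambda_q(S')$ for all subspaces $S\subset\R^m$ and $S'\subset\R^{m'}$ of dimension at most $r$.
\end{lemma}

\begin{proof}
The leading block of a projection onto $S\oplus\R^k\subset\R^{m+k}$ is a projection onto $S$. We may therefore assume that both dimensions equal $r$. Let the columns of $F$ and $G$ be bases of $S$ and $S'$. Repeat every row and every column of $FG^T$ exactly $n$ times to obtain a matrix $L$. Each row of $L$ has a type $f$, which is a row of $F$, and each column has a type $g$.

For large $n$ there is a sign matrix $E$ of the same size with the following property. Let $I$ and $J$ be sets of at most $p$ rows and $q$ columns, let $f,g$ be types, let $a,b$ be sign vectors and let $e$ be a sign. Then some row $i\notin I$ of type $f$ and some column $j\notin J$ of type $g$ satisfy $E_{iJ}=a^T$, $E_{Ij}=b$ and $E_{ij}=e$. Indeed, for random signs each such requirement has at least $n-p-q$ independent chances of success, each of probability at least $2^{-p-q-1}$. The number of requirements is polynomial in $n$, so a union bound applies.

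Fix $E$ and put $M=tL+E$, so that $a_r(M)\le1$. Along a sequence $t\to\infty$ the assumed approximations use the same sets $I$ and $J$, after merging repeated indices. Let $F_I$ and $G_J$ list the types in these sets. With $U$ the core, put $V=tG_J^TU$ and $W=tUF_I$. The error bound says that
\[
\big|\,t f^T(VF_I-I_r)g+f^TVb+a^TWg+a^TUb-e\,\big|\le\kappa
\]
for all $f,g,a,b,e$. Averaging over the signs, and taking the part which is odd in $(a,b,e)$, gives respectively
\[
|f^T(VF_I-I_r)g|\le\kappa/t,\qquad 1+\|V^Tf\|_1+\|Wg\|_1\le\kappa .
\]
Thus $V$ and $W$ stay bounded. Since $VF_I=G_J^TW$, their limits along a subsequence satisfy $VF_I=G_J^TW=I_r$ as well as the second inequality.

For $z\in\R^m$, let $z_I$ list the coordinates belonging to the types in $I$. Then $z\mapsto FVz_I$ is a projection onto $S$. It has at most $p$ nonzero columns and norm at most $\max_f\|V^Tf\|_1$. The same argument applies to $S'$ and $W$.
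\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two standard facts about a projection $\Pi$ onto $S\subset\R^m$. First, if column $i$ of $\Pi$ is zero, then row $i$ of $I-\Pi$ is a vector in $S^\perp$ whose $i$-th element is one. Second, if a matrix $H$ acts as the identity on $S$, then
\begin{equation}\label{eq:dual}
\dim S=\trace(H\Pi)\le m\,\|H\|_C\,\|\Pi\|_\infty .
\end{equation}

(a) Let $S\subset\R^{r+1}$ consist of the vectors with sum zero. The first fact gives $\lambda_r(S)\ge r$. Apply Lemma~\ref{lem:proj} with $S'=S$.

(b) For a power of two $n\ge2$, let $H_n$ be the symmetric orthogonal Walsh--Hadamard matrix, whose elements are $\pm n^{-1/2}$. Its fixed space $S_n$ has dimension $n/2$. Put $k=p-r+1$ and $m=p+1$.

If $m<4k$, then $\Lambda_p\le2\sqrt r$. Choose $r<n\le2r$ and $S=S_n$. By~\eqref{eq:dual}, $\lambda_p(S)\ge\sqrt n/2\ge\Lambda_p/4$.

If $m\ge4k$, choose $2k\le n<4k$ and a map $\pi:\{1,\dots,m\}\to\{1,\dots,n\}$ which takes every value at least $\lfloor m/n\rfloor\ge m/(2n)$ times. Define $S$ by $S^\perp=\{z\circ\pi:z\in S_n\}$. Then $1\le\dim S=m-n/2\le r$. If $z\in S_n$ has an element equal to one, then $z=H_nz$ implies $\|z\|_1\ge\sqrt n$. The first fact now gives
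\[
1+\lambda_p(S)\ge\frac{m}{2\sqrt n}\ge\frac{m}{4\sqrt k}\ge\frac{\Lambda_p}{4}.
\]
In both cases $\lambda_p(S)\ge1$, and hence $\Lambda_p+\frac12\le6\big(\lambda_p(S)+\frac12\big)$. Add the corresponding inequality for $q$ and apply Lemma~\ref{lem:proj}.

(c) For these $r$ there are $b=r/2+1$ orthonormal bases of $\R^r$ such that vectors from different bases have inner product $\pm r^{-1/2}$~\cite{CCKS}. Let the $m=br$ vectors be the rows of $F$, and let $S$ be the range of $F$. The matrix $H=(FF^T-I)/(b-1)$ acts as the identity on $S$, and $\|H\|_C=r^{-1/2}/(b-1)$. By~\eqref{eq:dual}, $\lambda_p(S)\ge\sqrt r\,(b-1)/b$ for every $p$. Apply Lemma~\ref{lem:proj} with $S'=S$.
\end{proof}

A different route to rank $r$ is proposed in~\cite{dHH}. One forms the maximal volume approximation $\widehat M$ with $p>r$ rows and core $A^+$, and then takes its truncated singular value decomposition $\widehat M_r$. For positive definite $M$ the error is at most $(p+2)\sigma_{r+1}(M)$, and the general case is left open there. The following example shows that no such bound holds in general.

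\begin{proposition}
For any $1\le r<p\le q$, the ratio $\|M-\widehat M_r\|_C/\sigma_{r+1}(M)$ is unbounded on symmetric matrices.
\end{proposition}

\begin{proof}
Let $M=\diag(tI_r,H_n)$ with $t=n^{1/4}$ and $n$ large, so that $\sigma_{r+1}(M)=1$. By Hadamard's inequality, a $p\times q$ submatrix with $k$ rows in the first block has volume at most $t^k(q/n)^{(p-k)/2}$. Since $\sqrt n\,H_n$ is a nonsingular integer matrix, some submatrix has volume at least $t^rn^{-(p-r)/2}$. The maximal volume submatrix therefore has the form $\diag(tI_r,A')$.

The selected columns of $H_n$ are orthonormal, and so are the selected rows. Hence the second block of $\widehat M$ has $p-r$ nonzero singular values, each at least $1/\|A'\|_2\ge\sqrt{n/(pq)}>t$. The first block of $\widehat M_r$ thus has rank less than $r$, and the error is at least $t/r$.
\end{proof}

\section{The Infinite Case}

The matrices in Theorem~\ref{thm:lower} depend on $p$ and $q$, so they do not rule out convergence. We now consider $X=Y=\{1,2,\dots\}$. For a positive nonincreasing sequence $\delta_i\to0$ define
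\[
\mathcal H(\delta)=\Big(\sum_{i\ge1}\frac{i^{-3/2}}{\delta_i}\Big)^{-1},
\]
with $\mathcal H(\delta)=0$ if the series diverges. Up to normalisation this is the harmonic mean of the $\delta_i$ with weights $i^{-3/2}$.

\begin{theorem}\label{thm:harm}
For every such sequence,
\[
\frac{\mathcal H(\delta)}{167}\le\sup\big\{\Delta(M):|M_{ij}|\le\delta_i\text{ for all }i,j\big\}\le9\,\mathcal H(\delta).
\]
\end{theorem}

For example, rows of size $O(i^{-1/2}\log i)$ guarantee $\Delta(M)=0$, while rows of size $O(i^{-1/2}\log^2i)$ do not.

The link between $\Delta$ and traces of operators with square zero goes back to Grothendieck~\cite{Gro}. The next lemma is the source of all our counterexamples. Its telescoping structure is that of Enflo and Davie~\cite{Enf,Dav73}. Davie uses random choices and obtains elements of size $O(i^{-3/2}\sqrt{\log i})$. We use quadratic forms of Rudin--Shapiro type instead.

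\begin{lemma}\label{lem:Z}
Divide the positive integers into consecutive levels $\ell=0,1,\dots$ of sizes $3\cdot2^\ell$. There is a real matrix $Z$, block tridiagonal with respect to the levels, such that
\begin{enumerate}
\item[(i)] $Z^2=0$;
\item[(ii)] $Z_{ii}=0$ for $i>3$, and $\trace Z=1$;
\item[(iii)] $|Z_{ij}|\le4\cdot2^{-3\ell/2}$, where $\ell$ is the smaller of the levels of $i$ and $j$.
\end{enumerate}
In particular, $|Z_{ij}|\le167\,i^{-3/2}$.
\end{lemma}

\begin{proof}
For $v\in\F_2^\ell$ put $q_t(v)=\sum_iv_iv_{i+t}$, where coordinates outside $1,\dots,\ell$ are zero. If $1\le s<t\le6$ and $\phi$ is affine, then
\begin{equation}\label{eq:gauss}
\Big|\sum_{v\in\F_2^\ell}(-1)^{q_s(v)+q_t(v)+\phi(v)}\Big|\le8\cdot2^{\ell/2}.
\end{equation}
To see this, write the square as a sum over pairs $(v,v+h)$. For fixed $h$ the exponent is affine in $v$, and the coefficient of $v_i$ is $h_{i+t}+h_{i+s}+h_{i-s}+h_{i-t}$. The sum over $v$ vanishes unless all these coefficients are zero, and then $h$ is determined by its first $t$ coordinates. The square is thus at most $2^{\ell+6}$.

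For $j=1,2,3$ define orthogonal matrices $W_{\ell,j}$ of order $2^\ell$ by
\[
W_{\ell,j}(u,v)=2^{-\ell/2}(-1)^{u\cdot v+q_t(v)},\qquad u,v\in\F_2^\ell,
\]
where $t=j$ for even $\ell$ and $t=j+3$ for odd $\ell$. Let $\Omega$ be an orthogonal $3\times3$ matrix with first column $3^{-1/2}(1,1,1)^T$. Define $Q_\ell$ with $2^\ell$ columns and $P_\ell$ with $2^{\ell+1}$ columns by
\[
\begin{bmatrix}Q_\ell&P_\ell\end{bmatrix}
=\diag(W_{\ell,1},W_{\ell,2},W_{\ell,3})\,(\Omega\otimes I_{2^\ell}).
\]
This matrix is orthogonal. Index the columns of $P_\ell$ by $(v,b)\in\F_2^\ell\times\F_2=\F_2^{\ell+1}$, where $b$ selects the second or the third column of $\Omega$. Regard the columns of $Q_\ell$ and $P_\ell$ as infinite vectors supported on level $\ell$, and put
\[
Z=\sum_{\ell\ge0}2^{-\ell-1}(P_\ell+Q_{\ell+1})(P_\ell-Q_{\ell+1})^T .
\]
All these columns together are orthonormal. Hence $(P_\ell-Q_{\ell+1})^T(P_k+Q_{k+1})=0$ for all $k$ and $\ell$, which gives (i).

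The diagonal block on level $0$ is $\frac12P_0P_0^T$. It has trace one and elements of modulus at most $\frac12$. On level $\ell\ge1$ the diagonal block is
\[
2^{-\ell-1}P_\ell P_\ell^T-2^{-\ell}Q_\ell Q_\ell^T=2^{-\ell-1}(I-3Q_\ell Q_\ell^T).
\]
Its $(j,j')$ sub-block is zero for $j=j'$ and equals $-2^{-\ell-1}W_{\ell,j}W_{\ell,j'}^T$ otherwise. This proves (ii). By~\eqref{eq:gauss} it also proves (iii) for the diagonal blocks.

The remaining blocks are $-2^{-\ell-1}P_\ell Q_{\ell+1}^T$ and their negative transposes. For fixed $b$ the function $q_t(v,b)-q_t(v)$ is linear in $v$, and adjacent levels use different values of $t$. So each element of $P_\ell Q_{\ell+1}^T$ equals $6^{-1/2}2^{-\ell}(\Omega_{j2}s_0+\Omega_{j3}s_1)$, where $s_0$ and $s_1$ are sums of the form~\eqref{eq:gauss}. Its modulus is at most $8\cdot2^{-\ell/2}$, which completes (iii).

Finally, an index on level $\ell$ satisfies $i<6\cdot2^\ell$. Thus $|Z_{ij}|\le4\cdot2^{-3(\ell-1)/2}\le4\cdot12^{3/2}i^{-3/2}\le167\,i^{-3/2}$.
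\end{proof}

The next lemma shows that the rate $i^{-3/2}$ cannot be improved. We write $\|\cdot\|_F$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:trace}
(a) If $S$ is a Hilbert--Schmidt operator with $S^2=0$ and $T$ is a bounded operator of rank at most $r$, then $|\trace T|\le\sqrt{2r}\,\|S-T\|_F$.

(b) Let $B$ be an infinite matrix with $B^2=0$ and $|B_{ij}|\le\delta_iw_j$, where $\delta_i,w_i>0$ and $t_i=\delta_iw_i$ is summable. Then $|\trace B|\le3\sqrt r\sum_{i\ge r}t_i$ for all $r\ge1$.
\end{lemma}

\begin{proof}
(a) Let $\Pi$ be the orthogonal projection onto the closure of the range of $S$. The map
\[
D(T)=\Pi T\Pi+(I-\Pi)T(I-\Pi)
\]
preserves the trace, does not increase $\|\cdot\|_F$ and at most doubles the rank. Since $S\Pi=0$ and $(I-\Pi)S=0$, we have $D(S)=0$. Hence
\[
|\trace T|\le\sqrt{2r}\,\|D(T)\|_F=\sqrt{2r}\,\|D(T-S)\|_F\le\sqrt{2r}\,\|T-S\|_F .
\]

(b) Put $S_{ij}=\sqrt{w_i/\delta_i}\,B_{ij}\sqrt{\delta_j/w_j}$. Then $S^2=0$, $S_{ii}=B_{ii}$ and $|S_{ij}|\le\sqrt{t_it_j}$. Let $T$ agree with $S$ in the first $r-1$ rows and in the first $r-1$ columns, and vanish elsewhere. Then $\rank T\le2r$ and $\|S-T\|_F\le\sum_{i\ge r}t_i$. Part (a) gives $|\sum_{i<r}B_{ii}|\le2\sqrt r\sum_{i\ge r}t_i$. The remaining diagonal elements contribute at most $\sum_{i\ge r}t_i$.
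\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
For the lower bound, assume $\mathcal H(\delta)>0$ and put
\[
M_{ij}=\frac{i^{3/2}\delta_i}{167}\,Z_{ij},\qquad
\lambda(N)=\mathcal H(\delta)\sum_i\frac{i^{-3/2}}{\delta_i}\,N_{ii}.
\]
Then $|M_{ij}|\le\delta_i$, $|\lambda(N)|\le\|N\|_C$ and $\lambda(M)=\mathcal H(\delta)/167$. The value of $\lambda$ on $M(\cdot,b)M(a,\cdot)$ is a multiple of $(Z^2)_{ab}=0$. Thus $\Delta(M)\ge\mathcal H(\delta)/167$.

For the upper bound, note that $M$ and its pseudo skeleton approximations lie in the space $c_0(\ell_\infty)$ of matrices whose rows tend to zero uniformly. By the Hahn--Banach theorem there are functionals $\lambda_i\in\ell_\infty^*$ with $\sum\|\lambda_i\|\le1$ such that $\lambda(N)=\sum_i\lambda_i(N(i,\cdot))$ vanishes on all these approximations and $\lambda(M)=\Delta(M)$.

Put $B_{ai}=\lambda_i(M(a,\cdot))$. Then $\trace B=\Delta(M)$, and $\sum_iB_{ai}M_{ib}=0$ for all $a,b$. The series $\sum_iB_{ai}M(i,\cdot)$ therefore converges to zero in $\ell_\infty$, and applying $\lambda_k$ shows that $B^2=0$.

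Use Lemma~\ref{lem:trace}(b) with $w_i=\|\lambda_i\|+\varepsilon2^{-i}$. As $\sum_{i\ge r}i^{-3/2}\le3r^{-1/2}$, we obtain
\[
\sum_{i\ge r}\delta_iw_i\ge\frac{\Delta(M)}{9}\sum_{i\ge r}i^{-3/2},\qquad r\ge1 .
\]
Multiply by $1/\delta_r-1/\delta_{r-1}\ge0$, where $1/\delta_0=0$, and sum over $r$. This gives
\[
1+\varepsilon\ge\frac{\Delta(M)}{9}\sum_i\frac{i^{-3/2}}{\delta_i},
\]
and $\varepsilon>0$ is arbitrary.
\end{proof}

Grothendieck proved that $|B_{ij}|\le t_i$ and $B^2=0$ imply $\trace B=0$ if $\sum t_i^{2/3}<\infty$. Davie's example shows that the exponent cannot be increased, see~\cite{Gro,LT}. The two lemmas give the exact condition.

\begin{corollary}
Let $t_i$ be positive, nonincreasing and summable. Every matrix $B$ with $|B_{ij}|\le t_i$ and $B^2=0$ has trace zero if and only if $\liminf_{r\to\infty}\sqrt r\sum_{i\ge r}t_i=0$.
\end{corollary}

\begin{proof}
Sufficiency is Lemma~\ref{lem:trace}(b) with $w_j=1$. Suppose instead that $\sum_{i\ge r}t_i\ge cr^{-1/2}$ for all $r$ and some $c>0$. Put $u_a=ca^{-3/2}/20$. We construct disjoint finite sets $G_1,G_2,\dots$ with $t(G_a):=\sum_{i\in G_a}t_i\ge u_a$.

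If $t_{2a-1}\ge u_a$, take $G_a=\{2a-1\}$. Otherwise take unused even indices $i\ge2a$ in increasing order until their total reaches $u_a$. This total stays below $2u_a$. Suppose the process fails to stop for some $a$, and let $b$ be minimal such that all even indices $i\ge2b$ have then been taken. By minimality, none of them belongs to a set $G_{a'}$ with $a'<b$. Hence
\[
\frac{c}{2\sqrt{2b}}\le\sum_{k\ge b}t_{2k}\le2\sum_{a'\ge b}u_{a'}\le\frac{3c}{10\sqrt b},
\]
which is false.

Now put $B_{ij}=cZ_{ab}\,t_i/(3340\,t(G_a))$ for $i\in G_a$ and $j\in G_b$, and let all other elements be zero. Lemma~\ref{lem:Z} gives $|B_{ij}|\le t_i$, $B^2=0$ and $\trace B=c/3340$.
\end{proof}

\section{The Case of Smooth Kernels}

In this section $X=Y=[0,1]^d$. For an integer $k\ge0$ and $0<\alpha\le1$, let $C^{k,\alpha}$ be the class of $k$ times continuously differentiable kernels on $X\times Y$ whose derivatives of order $k$ are H\"older continuous with exponent $\alpha$. The letter $c$ denotes constants which may depend on $d$ and on the kernel.

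\begin{theorem}\label{thm:kernel}
For every $d\ge1$ there is a continuous kernel $K$ with $a_r(K)\le cr^{-1/2}$ for all $r\ge1$ and $\Delta(K)\ge1$. It belongs to $C^{k,\alpha}$ whenever $k+\alpha<d/2$. If $d$ is odd, this also holds for $k+\alpha=d/2$.
\end{theorem}

\begin{proof}
By~\cite{Dau} there is a real, compactly supported $\psi\in C^{d+1}(\R)$ such that the functions $2^{j/2}\psi(2^jt-m)$, $j,m\in\mathbb Z$, are orthonormal. The products $2^{jd/2}\prod_{i=1}^d\psi(2^jx_i-m_i)$ are then orthonormal on $\R^d$. At each scale $j$ their supports have uniformly bounded overlap, and for large $j$ at least $2^{jd-1}$ of the supports lie in $[0,1]^d$.

For a sufficiently large fixed $j_0$ we can therefore assign to each index $i$ on level $\ell$ its own such function $\psi_i$, supported in $[0,1]^d$ and of scale $j_0+\lfloor\ell/d\rfloor$. With $Z$ from Lemma~\ref{lem:Z}, let
\[
K(x,y)=\sum_{i,j}Z_{ij}\,\psi_i(x)\psi_j(y)=\sum_{\ell\ge0}K_\ell(x,y).
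\]
Here $K_\ell$ collects the terms for which the smaller of the two levels is $\ell$. Put $h_\ell=2^{-\ell/d}$. Bounded overlap and Lemma~\ref{lem:Z}(iii) give
\begin{equation}\label{eq:deriv}
\|\partial^\gamma K_\ell\|_C\le c\,2^{-3\ell/2}\,2^{\ell}\,h_\ell^{-|\gamma|}=c\,h_\ell^{d/2-|\gamma|},\qquad|\gamma|\le d+1 .
\end{equation}
In particular the series converges uniformly. The sum $K_0+\dots+K_{\ell-1}$ has rank less than $6\cdot2^\ell$ and differs from $K$ by at most $c\,2^{-\ell/2}$. This proves the bound on $a_r(K)$.

If $k<d/2$, then~\eqref{eq:deriv} allows us to differentiate $k$ times term by term. At two points a distance $t$ apart, the values of a derivative of order $k$ differ by at most
\[
c\sum_{\ell\ge0}h_\ell^{d/2-k}\min(1,t/h_\ell).
\]
For $k+\alpha<d/2$ this is at most $ct^\alpha\sum_\ell h_\ell^{d/2-k-\alpha}\le ct^\alpha$. For $d/2-k=\alpha=1/2$ it splits at $h_\ell=t$ into two geometric sums, each at most $ct^{1/2}$.

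The integral operator with kernel $K$ is represented by $Z$ in the orthonormal system $(\psi_i)$. Lemma~\ref{lem:Z} and the continuity of $K$ give
\[
\int K(a,t)K(t,b)\,dt=0\quad\text{for all }a,b,\qquad
\int K(t,t)\,dt=\sum_iZ_{ii}=1 .
\]
Every pseudo skeleton approximation thus satisfies $\int\widehat K(t,t)\,dt=0$, and so $\|K-\widehat K\|_C\ge1$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this shows exactly how slowly the best errors may decay.

\begin{corollary}\label{cor:crit}
(a) Let $e_1,e_2,\dots$ be positive. Every kernel with $a_r(M)\le e_r$ for all $r\ge1$ has $\Delta(M)=0$ if and only if $\liminf_{r\to\infty}\sqrt r\,e_r=0$.

(b) Let $\omega$ be positive and nondecreasing on $(0,\infty)$. Every kernel on $[0,1]^2$ with modulus of continuity at most $\omega$ has $\Delta(M)=0$ if and only if $\liminf_{t\to0}\omega(t)/\sqrt t=0$.
\end{corollary}

\begin{proof}
Sufficiency follows from~\eqref{eq:Delta}. In (b) we use that piecewise constant approximation in $x$ gives $a_{\lceil1/t\rceil}(M)\le\omega(t)$. If the lower limit is positive, then a small multiple of the kernel of Theorem~\ref{thm:kernel} with $d=1$ satisfies the hypothesis.
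\end{proof}

In even dimensions the critical smoothness $d/2$ is an integer. Piecewise polynomial approximation gives $a_r=O(r^{-1/2})$ for such kernels, so~\eqref{eq:Delta} does not imply convergence. Convergence holds nevertheless, because Lipschitz functions are differentiable almost everywhere.

\begin{theorem}\label{thm:mazur}
Let $s=k+\alpha$. Every kernel in $C^{k,\alpha}$ is a uniform limit of its pseudo skeleton approximations if and only if
\[
s>d/2,\qquad\text{or}\qquad s=d/2\ \text{ and $d$ is even.}
\]
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:kernel}. If $s>d/2$, piecewise Taylor approximation in $x$ gives $a_r(K)\le cr^{-s/d}$, and~\eqref{eq:Delta} applies. It remains to treat $K\in C^{s-1,1}$ with $s=d/2$ an integer.

We first replace the Chebyshev error in~\eqref{eq:Delta} by a mean square error. By the Hahn--Banach theorem there is a signed measure $\lambda$ on $X\times Y$ of total variation at most one which annihilates all products $K(\cdot,b)K(a,\cdot)$ and satisfies $\int K\,d\lambda=\Delta(K)$. Let $\mu$ and $\nu$ be the marginals of $|\lambda|$. For a bounded Borel kernel $N$ define an operator on $L_2(|\lambda|)$ by
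\[
(S_N\phi)(x,y)=\int N(x,y')\,\phi(x',y')\,d\lambda(x',y').
\]
Then $\|S_N\|_F=\|N\|_{L_2(\mu\times\nu)}$. We have $S_K^2=0$, because $\int K(a,y')K(x',b)\,d\lambda(x',y')=0$ for all $a,b$. If $L$ is a bounded Borel kernel of finite rank, then $\rank S_L\le\rank L$ and $\trace S_L=\int L\,d\lambda$. Lemma~\ref{lem:trace}(a) therefore gives
\begin{equation}\label{eq:L2}
\Delta(K)\le\|K-L\|_C+\sqrt{2\rank L}\;\|K-L\|_{L_2(\mu\times\nu)} .
\end{equation}

We now choose $L$ to suit $\mu$. Write $\mu=\mu_{\rm ac}+\mu_{\rm sing}$ for its Lebesgue decomposition. Fix an integer $m$ and a compact set $E$ of Lebesgue measure zero with $\mu_{\rm sing}(X\setminus E)\le2^{-md}$. Partition $X$ into $n=2^{jd}$ equal cubes, and subdivide each cube that meets $E$ into $2^{md}$ equal cubes. Only $o(n)$ cubes meet $E$, so for large $j$ the final partition has at most $2n$ cubes.

On each cube $Q$ of this partition, let $L_j(\cdot,y)$ be the orthogonal projection of $K(\cdot,y)$ in $L_2(Q,dx)$ onto the polynomials of degree at most $s$. Then $\rank L_j\le cn$. By scaling, these projections are uniformly bounded in the supremum norm. Comparison with a Taylor polynomial of degree $s-1$ gives $|K-L_j|\le c|Q|^{1/2}$ on $Q\times Y$, where $|Q|$ is the volume of $Q$. Thus
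\begin{equation}\label{eq:point}
n|K-L_j|^2\le c\ \text{ on }X\times Y,\qquad n|K-L_j|^2\le c\,2^{-md}\ \text{ on }E\times Y,
\end{equation}
with $c$ independent of $j$ and $m$. It follows that
\[
n\iint|K-L_j|^2\,d\mu_{\rm sing}\,d\nu\le c\,2^{-md}.
\]

For the absolutely continuous part, fix $y$. By Rademacher's theorem, $K(\cdot,y)$ is $s$ times differentiable at Lebesgue almost every $x$. At such a point, comparison with the Taylor polynomial of degree $s$ gives $(K-L_j)(x,y)=o(2^{-js})=o(n^{-1/2})$. By~\eqref{eq:point} and dominated convergence,
\[
n\iint|K-L_j|^2\,d\mu_{\rm ac}\,d\nu\to0 .
\]
Letting $j\to\infty$ in~\eqref{eq:L2} yields $\Delta(K)\le c\,2^{-md/2}$. As $m$ is arbitrary, $\Delta(K)=0$.
\end{proof}

In particular, every Lipschitz kernel can be approximated when $d\le2$, and some cannot when $d\ge3$.

\section{Concluding Remarks}

In the Chebyshev norm, restricting an approximation of rank $r$ to the rows and columns of a matrix costs a factor $2r+1$ in the worst case. Oversampling by a constant factor reduces the cost to order $\sqrt r$, and no amount of oversampling reduces this order. The maximal volume bound $4\sqrt{2r-1}\,a_r$ recalled in the introduction shows that the rectangular method studied in~\cite{dHH} already has the optimal order, at about twice the rank.

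Three questions remain open. The optimal factor is known exactly only for $p=q=r$. The core in Theorem~\ref{thm:upper} is built from a given low rank approximation, and we do not know whether a core of rank $r$ computed from $A$ alone can achieve the order $\sqrt r$. Finally, the proof of Theorem~\ref{thm:mazur} in the critical even case uses duality and gives no rate of convergence.

\end{document}
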